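# When Does a Gain-Driven Privacy Mask Vanish? An Exact Mask–Error Law for Attack-Resilient Observers on Signed Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Output masks hide the data exchanged in multi-agent systems (MASs), and they are expected to fade so that the cooperative task is unaffected. Masks usually fade with time. Wang, Rajabinezhad, Zhang, and Zuo instead let the mask fade with the adaptive gain of an attack-resilient observer. This paper determines when such a mask vanishes, for leader-reachable signed digraphs, a leader matrix $S$ with simple imaginary-axis eigenvalues, and exponential attack signals on any set of followers. First, a spectral condition is shown to exclude finite-time escape, and to be necessary on structurally balanced digraphs. Next, along every solution that exists for all time, the estimation errors $\delta_i$ converge, and the mask of an unattacked follower vanishes if and only if $S\delta_i$ has infinite energy. For the original exponential mask, the mask and the error of such a follower cannot both decay faster than $t^{-1/4}$. Without attacks, and with mask offsets outside $\ker S$, this rate is attained for almost all weights on digraphs with a cycle cover. Under the same two conditions, all rates are found on balanced digraphs whose sign-adjusted offsets satisfy an angle condition. Finally, a three-follower unbalanced network realizes every decay exponent in $(0,1/4)$.

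**Index Terms—** Adaptive distributed observer, bipartite containment, exponentially unbounded attacks, privacy mask, signed digraph.

## I. Introduction

Networks in which some agents cooperate and others compete are modeled by signed digraphs [2]. With several leaders, the usual objective is bipartite containment, in which the followers approach the convex hull of the leaders' trajectories and their negatives [3], [4]. For heterogeneous followers, the references are generated on an observer layer (OL). This layer is exposed to both false data injection and eavesdropping.

Adaptive gains are a common response to the first threat. In [5], decentralized adaptive gains are shown to remain bounded and to stabilize unforced linear networks with generalized diagonally dominant coupling. In [6], adaptive containment is obtained under actuator attacks whose exogenous part is bounded. In [1] and [7], an exponential gain is used against exponentially growing attacks on the OL, and the estimation error is stated to be uniformly ultimately bounded.

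Output masks address the second threat. In [8], vanishing masks are introduced and shown to preserve the attractors of several consensus and synchronization protocols. Deterministic obfuscation signals are studied in [9], and masked reference signals in [10]. In these works the masking signal does not depend on an adaptive gain.

The design in [1] links the two mechanisms. A follower's mask offset is divided by its adaptive gain, which grows only in response to error. The offset causes error at the neighbors, and that error may return through the network. This raises a question that, to our knowledge, has not been studied: *does such a mask vanish, and how much error does it take to remove it?* The argument in [1] infers vanishing from the monotonicity of the gain, but a monotone gain need not diverge. The analysis in [8] assumes that the mask vanishes, and that in [5] has no persistent input.

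This paper makes four contributions, under Assumptions 1–3 below.

- **An exact mask–error law.** Along every solution that exists for all time, the squared gain of an unattacked follower equals $2q_i\int_0^t\|S\delta_i\|^2$ plus a convergent term, where $q_i$ is its adaptation rate. Neither structural balance nor a particular mask profile is needed.
- **Limits in place of ultimate bounds.** Along the same solutions, the estimation error converges. The term that an attack contributes directly to the limit depends on its rate and direction, and not on its amplitude.
- **An escape threshold.** On structurally balanced digraphs, a spectral radius decides exactly whether the masks can cause finite-time escape.
- **Sharp rates.** For the mask of [1], a $t^{-1/4}$ barrier with optimal constant is proved for unattacked followers. Without attacks, two sufficient conditions for attaining this rate are given. Reversing the sign of one edge can lower the exponent to any value in $(0,1/4)$.

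Section II sets up the problem, Section III states the results, Section IV gives analytical case studies, and Section V concludes. The theorems are proved in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Preliminaries on Graph Theory and Notations

Let $\mathscr F=\{1,\dots,N\}$ be the followers and $\mathscr L$ the leaders. The follower digraph $\mathscr G_f$ has adjacency matrix $\mathcal A=[a_{ij}]$, where $a_{ij}\in\mathbb R$ weights the edge from $j$ to $i$ and $a_{ii}=0$. The pinning gains are $g_{ir}\in\mathbb R$. Set
$$d_i=\sum_j|a_{ij}|+\sum_r|g_{ir}|,\quad D=\operatorname{diag}(d_i),\quad H=D-\mathcal A,\quad \bar{\mathcal A}=[|a_{ij}|].$$

The following terms are used.

- Follower $j$ is an *ancestor* of $i$ if $\mathscr G_f$ has a walk of positive length from $j$ to $i$. A follower is *cyclic* if it is its own ancestor. It is a *root* if it has no ancestor, that is, if it hears only leaders.
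- $\mathscr G_f$ is *structurally balanced* if there are signs $s_i\in\{\pm1\}$ with $s_is_ja_{ij}\ge0$ for all $i,j$.
- A *cycle cover* is a family of vertex-disjoint directed cycles containing all followers. A Hamiltonian cycle is an example.
- $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ is the Euclidean norm, and $\|f\|_{2,t}^2=\int_0^t\|f\|^2$.
- As $t\to\infty$, $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between positive constants.
- The positive constants $c,C,\epsilon$ may change from line to line and, unless stated otherwise, may depend on the solution.

### B. Problem Formulation

The leaders satisfy
$$\dot x_r=Sx_r,\qquad x_r\in\mathbb R^l. \tag{1}$$
Follower $i$ has observer state $\zeta_i\in\mathbb R^l$ and adaptive parameter $\vartheta_i$, with $\vartheta_i(0)=0$. It transmits
$$\breve\zeta_i=(1+\phi_ie^{-\sigma_it})(\zeta_i+m_i),\qquad m_i=\mu_i(\vartheta_i), \tag{2}$$
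where $\phi_i,\sigma_i>0$. It receives masked leader signals $\breve x_{ir}$, which are given $C^1$ functions such that $\breve x_{ir}-x_r$ and its derivative decay exponentially. The leader masks of [1] have this property. The observer of [1] is
$$\eta_i=\sum_ja_{ij}\breve\zeta_j+\sum_rg_{ir}\breve x_{ir}-d_i\zeta_i, \tag{3}$$
$$\dot\zeta_i=S\zeta_i+k_i\eta_i+\gamma_i,\qquad k_i=e^{\vartheta_i},\qquad \dot\vartheta_i=q_i\|\eta_i\|^2, \tag{4}$$
where $q_i>0$ and $\gamma_i$ is the attack signal. A solution is *complete* if it exists on $[0,\infty)$.

**Definition 1 (Gain-driven mask).** The *profile* $\mu_i:[0,\infty)\to\mathbb R^l\setminus\{0\}$ is a $C^1$ function such that $\mu_i$ and $\mu_i'$ tend to zero and $\mu_i'\in L^1$. The *exponential profile* of [1] is $\mu_i(\theta)=p_ie^{-\theta}$, with offset $p_i\ne0$. The mask *vanishes* if $m_i(t)\to0$, which is equivalent to $k_i(t)\to\infty$.

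**Assumption 1.** Every follower is reachable from some leader.

**Assumption 2.** All eigenvalues of $S$ are simple and lie on the imaginary axis.

**Assumption 3.** There is a set $\mathscr T\subseteq\mathscr F$ of attacked followers, possibly empty, outside which $\gamma_i=0$. For $i\in\mathscr T$, the signal $\gamma_i$ is piecewise continuous and eventually equals $[c_{i1}e^{\kappa_{i1}t},\dots,c_{il}e^{\kappa_{il}t}]^\top$, with positive rates and coefficients not all zero.

For $i\in\mathscr T$, let $\kappa_i$ be the largest rate with a nonzero coefficient, and let $v_i=\lim e^{-\kappa_it}\gamma_i(t)\ne0$.

**Remark 1.** These are the exponential attack signals defined in [1]. The structural balance assumed there is not a standing assumption here. The OL receives no feedback from the physical layer, so it can be studied on its own.

By Assumption 1, $D^{-1}\bar{\mathcal A}$ is substochastic and every row is linked to a row with sum below one. Hence $\rho(D^{-1}\bar{\mathcal A})<1$, and we may define
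$$W=H^{-1}\mathcal A=\sum_{n\ge1}(D^{-1}\mathcal A)^n,\qquad \zeta_i^*=\sum_{j,r}(H^{-1})_{ij}g_{jr}x_r. \tag{5}$$
Entrywise, $|H^{-1}|\le(D-\bar{\mathcal A})^{-1}$, so the absolute values of the coefficients in $\zeta_i^*$ sum to at most one. Thus the target $\zeta_i^*$ lies in the convex hull of the points $\pm x_r$.

Let $\delta_i=\zeta_i-\zeta_i^*$ be the estimation error, and let $b_{ij}(t)=a_{ij}(1+\phi_je^{-\sigma_jt})$. Then
$$\dot\delta_i=S\delta_i+k_i\eta_i+\gamma_i, \tag{6}$$
$$\eta_i=-d_i\delta_i+\sum_jb_{ij}(\delta_j+m_j)+h_i. \tag{7}$$
Here $h_i=\sum_j(b_{ij}-a_{ij})\zeta_j^*+\sum_rg_{ir}(\breve x_{ir}-x_r)$, and both $h_i$ and $\dot h_i$ decay exponentially.

**Problem 1.** Determine when the solutions of (2)–(4) are complete, which masks vanish, and how fast the masks and errors converge.

The following estimates are uniform in the gains. Their proof adapts the row and column dominance arguments of [5].

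**Lemma 1.** *Let Assumptions 1 and 2 hold. Choose $t_0$ such that $B=[|b_{ij}(t_0)|]$ satisfies $\rho(D^{-1}B)<1$, as every large $t_0$ does. Let $k_i\ge1$ be nondecreasing $C^1$ functions, and suppose that*
$$\dot y_i=Sy_i+k_i\Big(-d_iy_i+\sum_jb_{ij}y_j+w_i\Big),\qquad i\in\mathscr F. \tag{8}$$
*There are $C,\lambda>0$, depending only on $D,B,S$, such that for $t_0\le t_1\le t$:*

*(i) $\|y(t)\|\le Ce^{-\lambda(t-t_1)}\|y(t_1)\|+C\sup_{[t_1,t]}\|w\|$.*

*(ii) $\int_{t_1}^t\|y\|\le C\|y(t_1)\|+C\int_{t_1}^t\|w\|$.*

*Part (ii) remains true if, for some indices, (8) is replaced by the condition that its bracket is zero.*

*Proof:* By Assumption 2, there is an inner-product norm $|\cdot|$ preserved by $e^{St}$. Put $M=D-B$ and $\bar y=(|y_i|)_i$. Almost everywhere,
$$\tfrac{d}{dt}|y_i|\le k_i\big(-(M\bar y)_i+|w_i|\big).$$
The vectors $\nu=M^{-1}\mathbf 1$ and $\pi=M^{-\top}\mathbf 1$ are positive.

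Let $V=\max_i|y_i|/\nu_i$. At a maximizing index, $(M\bar y)_i\ge V$. With $R=\sup_{[t_1,t]}\max_i|w_i|$ and $\lambda=1/\max_i\nu_i$, we get $\dot V\le-\lambda(V-R)$ almost everywhere on $\{V>R\}$. This gives (i).

Since $k_i$ is nondecreasing, $\frac{d}{dt}(|y_i|/k_i)\le-(M\bar y)_i+|w_i|$. For an index whose bracket is zero, the same inequality holds with left side $0$. Multiplying by $\pi_i$, summing, and integrating gives (ii). ∎

Taking $t_1=t/2$ in (i) shows that a bounded input $w\to0$ gives $y\to0$, and that the decay is exponential if that of $w$ is.

## III. Analysis of the Masked Attack-Resilient Observer

Assumptions 1–3 are in force throughout. Completeness is governed by
$$\rho_0=\rho\big(D^{-1}\bar{\mathcal A}\operatorname{diag}(1+\phi_j)\big).$$

**Theorem 1 (Escape threshold).** *Fix the leader signals and the attack signals, which may be zero.*

*(i) If $\rho_0\le1$, every solution is complete.*

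*(ii) If $\mathscr G_f$ is structurally balanced and $\rho_0>1$, then for every $\tau>0$ there is a nonempty open set of initial states for which $\zeta$ becomes unbounded by time $\tau$.*

The main result follows. A superscript $\infty$ denotes the limit as $t\to\infty$. The limits $m_j^\infty$ exist because $\vartheta_j$ is monotone.

**Theorem 2 (Mask–error law).** *For arbitrary profiles, every complete solution has the following properties.*

*(i) The derivative $\dot\delta$ is bounded, integrable, and tends to zero, and*
$$\delta_i^\infty=\sum_jW_{ij}m_j^\infty+\sum_{j\in\mathscr T}(H^{-1})_{ij}\sqrt{\frac{\kappa_j}{q_j}}\,\frac{v_j}{\|v_j\|}. \tag{9}$$

*(ii) For $i\in\mathscr T$, the mask vanishes, and*
$$k_i\sim\sqrt{\frac{q_i}{\kappa_i}}\,\|v_i\|e^{\kappa_it},\qquad \eta_i^\infty=-\sqrt{\frac{\kappa_i}{q_i}}\,\frac{v_i}{\|v_i\|}. \tag{10}$$

*(iii) For $i\notin\mathscr T$, we have $\eta_i\to0$, and there is a finite constant $K_i$ such that*
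$$k_i(t)^2=2q_i\int_0^t\|S\delta_i\|^2+K_i+o(1). \tag{11}$$
*In particular, the mask of follower $i$ vanishes if and only if $\int_0^\infty\|S\delta_i\|^2=\infty$.*

Thus no profile can give an unattacked follower both a vanishing mask and a square-integrable error.

**Corollary 1.** *Let $i\notin\mathscr T$, and let the solution be complete.*

*(i) If $i$ is a root, then $\delta_i\to0$ exponentially and its mask does not vanish.*

*(ii) If $S\delta_i^\infty\ne0$, then $k_i\sim\sqrt{2q_it}\,\|S\delta_i^\infty\|$.*

*(iii) For the exponential profile,*
$$\limsup_{t\to\infty}\,t^{1/4}\max\{\|m_i\|,\|S\delta_i\|\}\ge\Big(\frac{\|p_i\|^2}{4q_i}\Big)^{1/4}. \tag{12}$$

*Proof:* For (i), apply Lemma 1 to follower $i$ alone, with input $h_i$, and then use (11). Part (ii) follows directly from (11). For (iii), suppose that the maximum is eventually at most $at^{-1/4}$. Then
$$\|p_i\|^2a^{-2}\sqrt t\le k_i^2\le4q_ia^2\sqrt t+O(1),$$
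so $a^4\ge\|p_i\|^2/(4q_i)$. ∎

**Remark 2.** These results delimit two claims in [1, Theorem 1]. The OL error is ultimately bounded when $\rho_0\le1$, but a restriction on the $\phi_j$ cannot be omitted. Along complete solutions, the masks vanish when every follower is attacked, but the mask of an unattacked root never does.

The remaining results use one more assumption.

**Assumption 4.** There is no attack, all profiles are exponential, and $Sp_j\ne0$ for every $j$.

The last condition is automatic when $S$ is nonsingular.

**Theorem 3 (Three regimes).** *Let Assumption 4 hold. Let $\mathscr G_f$ be structurally balanced, with signs satisfying*
$$s_is_j(Sp_i)^\top Sp_j\ge0\qquad\text{for all }i,j. \tag{13}$$
*Then every complete solution behaves as follows.*

*(i) A root keeps its mask, and its error decays exponentially.*

*(ii) A follower with a root ancestor has $\|m_i\|\asymp t^{-1/2}$ and a permanent bias, with $S\delta_i^\infty\neq0$.*

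*(iii) On the set $\mathscr C$ of remaining followers,*
$$t^{1/4}m_i\to\chi_ip_i,\qquad t^{1/4}\delta_i\to\sum_{j\in\mathscr C}W_{ij}\chi_jp_j\ne0,$$
*where $\chi$ is the unique positive solution of*
$$2\sqrt{q_i}\,\chi_i\Big\|\sum_{j\in\mathscr C}W_{ij}\chi_jSp_j\Big\|=1,\qquad i\in\mathscr C. \tag{14}$$

**Remark 3.** The limits in (iii) do not depend on the initial states. When the vectors $s_jp_j$ point in one direction, (14) asks for a positive diagonal $X$ such that $X\Lambda X$ is row stochastic, where $\Lambda_{ij}=2\sqrt{q_i}\,|W_{ij}|\,\|Sp_j\|$. This is the classical scaling problem of [11].

The next theorem allows arbitrary edge signs and drops (13).

**Theorem 4 (Generic quarter-power law).** *Let Assumption 4 hold, and suppose that all principal minors of $W$ are nonzero. Then every complete solution satisfies*
$$\|m_i\|\asymp t^{-1/4}\quad(i\in\mathscr F),\qquad\|\delta\|\asymp t^{-1/4}.$$
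*If $\mathscr G_f$ has a cycle cover, then for any fixed edge signs and pinning gains, the condition on the minors holds for Lebesgue-almost all edge magnitudes.*

When a minor is zero, the exponent itself can depend on the design parameters.

**Theorem 5 (A continuum of exponents).** *Let Assumption 4 hold with $N=3$ and one leader, pinned only to follower 1 with unit gain. Let the nonzero weights be $a_{12}=a_{21}=a_{31}=1$ and $a_{23}=-1$. Suppose that $p_1=p_2=p$, $p_3=-p$, and $q_2<q_3$. Then along every complete solution all masks vanish, and*
$$\|\delta\|\asymp\|m_2\|=t^{-\alpha+o(1)},\qquad\alpha=\frac{q_2}{2(q_2+q_3)}.$$
*Every $\alpha\in(0,1/4)$ occurs. If $a_{23}$ is changed to $+1$, then $\|\delta\|\asymp t^{-1/4}$.*

In the unbalanced network, faster adaptation at follower 3 therefore slows convergence.

**Remark 4.** A clock removes these effects. Take $\phi_j=0$ and $m_j=e^{-\lambda_jt}\mu_j(\vartheta_j)$ with $\lambda_j>0$, in the spirit of the additive mask of [8]. Without attacks, Lemma 1 then gives completeness and exponential decay of all errors, and the masks also decay exponentially.

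## IV. Analytical Case Studies

The examples use exponential profiles and the leader matrix $S=\begin{bmatrix}0&-2\\1&0\end{bmatrix}$ from [1]. They are derived analytically, without simulation.

*1) A directed ring.* Take unit weights, one follower pinned with unit gain, and $\phi_j=\phi$. Then $\rho_0=(1+\phi)2^{-1/N}$. All solutions are complete exactly when $\phi\le2^{1/N}-1$. For $\phi=0.1$, escape is possible once $N\ge8$. No positive $\phi$ is safe on all networks.

*2) A chain.* Follower 1 hears only a leader, with unit gain. Follower 2 hears only follower 1, with $a_{21}=-1$. Here $\rho_0=0$. Without attacks, $\delta_1\to0$ but $\delta_2\to-m_1^\infty\ne0$.

Now apply the attack $\gamma_1=[-3.2e^{0.23t},\,2.1e^{0.45t}]^\top$ from [1]. The first mask vanishes, and (9) gives
$$\delta_1^\infty=-\delta_2^\infty=\big[0,\ \sqrt{0.45/q_1}\big]^\top.$$

*3) Sharpness of (12).* Take two followers with $a_{12}=a_{21}=1$, common parameters $p$ and $q$, and small $\phi_j$. Pin both to one leader with gain $g=\|Sp\|/\|p\|$. The rows of $W$ sum to $1/g$, so (14) gives $\chi_i^2=1/(2\sqrt q\,\|p\|)$. Both $t^{1/4}\|m_i\|$ and $t^{1/4}\|S\delta_i\|$ then converge to the right side of (12).

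*4) Cancelling masks.* Take a bidirectional four-cycle with unit weights. Let all followers receive the same leader signal with unit gain, and give them the same $q$, $\sigma$, $\phi\le1/2$, and initial state. Assign the offsets $p,p,-p,-p$ around the cycle.

By uniqueness, the observer states and gains stay equal, and the offsets cancel in (3). Lemma 1 gives exponential decay of the error, so no mask vanishes. Hence neither (13) nor the condition on the minors can simply be deleted.

## V. Conclusion

Along complete solutions, a gain-driven mask at an unattacked follower vanishes exactly when $S\delta_i$ has infinite energy. This law accounts for permanent masks at roots, the resulting bias downstream, and the $t^{-1/4}$ barrier of the exponential profile. The analysis covers the OL under the attacks of Assumption 3. It does not address the physical layer or what an eavesdropper can infer, and it does not classify the rates for all graphs and offsets.

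## Appendix

### Proof of Theorem 1

(i) Take $t_0>0$ in the interval of existence. Since
$$\max_j\frac{1+\phi_je^{-\sigma_jt_0}}{1+\phi_j}<1,$$
Lemma 1 applies from $t_0$. Equations (6) and (7) have the form (8) with
$$w_i=f_i+\gamma_i/k_i,\qquad f_i=\sum_jb_{ij}m_j+h_i, \tag{15}$$
and $f_i$ is bounded. Thus $\delta$ is bounded on bounded intervals. So are $\eta$ and $\vartheta$, and the solution is complete.

(ii) Multiplying $\zeta_i,\mu_i,\gamma_i,g_{ir}$ by $s_i$, which is the gauge transformation of [2], reduces the problem to $\mathcal A\ge0$. Choose a strongly connected component $\mathcal K$ whose diagonal block in the matrix defining $\rho_0$ has spectral radius above one, while no upstream component has this property.

The followers upstream of $\mathcal K$ form a self-contained system, which is complete by (i). Restrict their initial states to a small open ball, so that their trajectories are uniformly bounded on $[0,1]$.

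Decrease $\tau\le1$ until $P=[b_{ij}(\tau)/d_i]_{i,j\in\mathcal K}$ has Perron root $\lambda>1$. Let $P\nu=\lambda\nu$ with $\nu>0$. With $e_1$ the first coordinate vector, define
$$y_i=e_1^\top e^{-St}\zeta_i,\qquad Y=\min_{i\in\mathcal K}y_i/\nu_i.$$
Suppose that the solution exists on $[0,\tau]$. If $Y\ge0$ and $i$ is a minimizing index, then (3) gives
$$e_1^\top e^{-St}\eta_i\ge(\lambda-1)d_i\nu_iY-C.$$
The attacks are bounded on $[0,\tau]$ and $k_i\ge1$. So there are $c,Y_0>0$, independent of the initial states under consideration, such that
$$\dot Y\ge ck_iY,\qquad\dot\vartheta_i\ge cY^2$$
at almost every time with $Y\ge Y_0$, for every minimizing index $i$. In particular, $Y$ increases if $Y(0)>Y_0$.

Suppose that $Y(t)\ge R>Y_0$. Within $[t,t+T]$, some index $i$ is minimizing on a set $E$ of measure at least $T/N$. For $s\in E$,
$$k_i(s)\ge\vartheta_i(s)\ge cR^2\operatorname{meas}(E\cap[t,s]).$$
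Consequently,
$$\ln\frac{Y(t+T)}{Y(t)}\ge c\int_Ek_i\ge\frac{c^2R^2T^2}{2N^2}.$$
Thus $Y$ doubles within time $2N/(cR)$. The successive doubling times sum to at most $4N/(cY(0))$. On the open set where $Y(0)>\max\{Y_0,4N/(c\tau)\}$, this contradicts existence on $[0,\tau]$. A bounded $\zeta$ would keep $\vartheta$ bounded, so $\zeta$ itself is unbounded. ∎

### Proof of Theorem 2

Fix $t_0$ so large that Lemma 1 applies and all attacks have their exponential form. From (4) and (6),
$$\frac{d}{dt}k_i^2=2q_i\|k_i\eta_i\|^2=2q_i\|\dot\delta_i-S\delta_i-\gamma_i\|^2. \tag{16}$$

*Step 1: The error is bounded.* Put $\Delta(t)=\sup_{[0,t]}\|\delta\|$. For $i\in\mathscr T$, integrate (6) over $[t-1,t]$. By (16) and the Cauchy–Schwarz inequality, $\|\int_{t-1}^tk_i\eta_i\|\le k_i(t)/\sqrt{2q_i}$. Also $\|\int_{t-1}^t\gamma_i\|\asymp e^{\kappa_it}$. Hence
$$e^{\kappa_it}\le C\big(k_i(t)+\Delta(t)\big). \tag{17}$$

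Let $\mathscr B$ be the set of attacked followers with bounded gain. Put $\kappa=\max_{i\in\mathscr B}\kappa_i$, with $\kappa=0$ if $\mathscr B$ is empty. For $i\in\mathscr T\setminus\mathscr B$, (17) gives
$$\|\gamma_i\|/k_i\le C+C\Delta/k_i=C+o(1)\Delta. \tag{18}$$
For $i\in\mathscr B$, we have $\|\gamma_i\|/k_i\le Ce^{\kappa t}$. Apply Lemma 1(i) with the input (15) and a sufficiently large $t_1$. This gives $\|\delta(t)\|\le Ce^{\kappa t}+\Delta(t)/2$, so $\Delta=O(e^{\kappa t})$.

Suppose that $\mathscr B\ne\emptyset$. For $i\notin\mathscr B$, the input (15) is $o(e^{\kappa t})$ by (18). For $i\in\mathscr B$, rewrite (7) as
$$0=-d_i\delta_i+\sum_jb_{ij}\delta_j+(f_i-\eta_i).$$
A bounded gain means $\eta_i\in L^2$, so $\int_0^t\|\eta_i\|=O(\sqrt t)$. Lemma 1(ii), with these algebraic rows, now yields
$$\int_0^t\|\delta\|=o(e^{\kappa t}). \tag{19}$$
Choose $i\in\mathscr B$ with $\kappa_i=\kappa$. Integrating (6) and using (19) gives $\delta_i(t)=(v_i/\kappa+o(1))e^{\kappa t}$, which contradicts (19).

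Hence $\mathscr B$ is empty and $\delta$ is bounded. By (7) and (17), $\eta_i$ and $\dot\gamma_i/k_i$ are also bounded on $[t_0,\infty)$.

*Step 2: The derivative is bounded.* Put $z=\dot\delta$. Differentiating (7) gives
$$\dot\eta_i=-d_iz_i+\sum_jb_{ij}(z_j+\dot m_j)+O(e^{-\epsilon t}),\qquad\dot m_j=q_j\|\eta_j\|^2\mu_j'(\vartheta_j).$$
Differentiating (6) then shows that $z$ solves (8) with input
$$w_i=\sum_jb_{ij}\dot m_j+\Big(q_i\|\eta_i\|^2\eta_i+\frac{\dot\gamma_i}{k_i}\Big)+O(e^{-\epsilon t}). \tag{20}$$
This input is bounded. By Lemma 1(i), $z$ is bounded, and hence so is $\dot\eta$.

*Step 3: The input (20) is integrable and tends to zero.* For $i\in\mathscr T$, boundedness of $z$ and $\delta$ turns (16) into
$$\tfrac{d}{dt}k_i^2=2q_i\|v_i\|^2e^{2\kappa_it}\big(1+O(e^{-\epsilon t})\big).$$
Integration gives the first formula in (10), with exponentially small relative error. The identity $\eta_i=(z_i-S\delta_i-\gamma_i)/k_i$ gives the second, with exponentially small error. It follows that
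$$q_i\|\eta_i\|^2\eta_i=\kappa_i\eta_i^\infty+O(e^{-\epsilon t}),\qquad\dot\gamma_i/k_i=-\kappa_i\eta_i^\infty+O(e^{-\epsilon t}).$$
The leading terms cancel, so the bracket in (20) decays exponentially.

For $i\notin\mathscr T$, (6) gives $\|\eta_i\|\le C/k_i$. Therefore
$$q_i\|\eta_i\|^3\le C\dot\vartheta_ie^{-\vartheta_i}\in L^1.$$
If $k_i\to\infty$, then $\eta_i\to0$. Otherwise $\eta_i\in L^2$ and $\dot\eta_i$ is bounded, so $\eta_i\to0$ by Barbalat's lemma.

Finally, $\int_0^\infty\|\dot m_j\|\le\int_0^\infty\|\mu_j'\|<\infty$. Also $\dot m_j\to0$, because for each $j$ either $\eta_j\to0$ or $\vartheta_j\to\infty$.

*Step 4: Conclusion.* By Lemma 1, $z\in L^1$ and $z\to0$. Thus $\delta$ converges, and taking limits in (7) gives (9). For $i\notin\mathscr T$, (16) yields
$$k_i(t)^2-2q_i\int_0^t\|S\delta_i\|^2=1+2q_i\int_0^t\big(\|z_i\|^2-2z_i^\top S\delta_i\big).$$
The last integral converges absolutely, which proves (11). ∎

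### Two consequences used below

Under Assumption 4, write
$$u_i=1/k_i,\qquad F_i(u)=\sum_jW_{ij}u_jSp_j.$$
Solving (7) for $\delta$ gives
$$\delta_i=\sum_jW_{ij}u_jp_j-\sum_j(H^{-1})_{ij}\eta_j+O(e^{-\epsilon t}). \tag{21}$$
By (11), $k_i=\sqrt{2q_i}\,\|S\delta_i\|_{2,t}+O(1)=O(\sqrt t)$. Hence $\|\eta_j\|_{2,t}^2=(\ln k_j)/q_j=O(\ln t)$. The triangle inequality in $L^2[0,t]$ then gives
$$k_i(t)=\sqrt{2q_i}\,\|F_i(u)\|_{2,t}+O(\sqrt{\ln t}). \tag{22}$$

If all masks vanish, then $\delta\to0$ by (9), so $\eta_j=u_j(\dot\delta_j-S\delta_j)=o(u_j)$. Since $u_j\ge c/\sqrt t$ for large $t$, (21) becomes
$$\delta_i=\sum_jW_{ij}u_jp_j+o(\|u\|). \tag{23}$$

### Proof of Theorem 3

By balance and (5), $s_is_jW_{ij}\ge0$, with strict inequality exactly when $j$ is an ancestor of $i$. By (13), $\|F_i(u)\|^2$ is then a quadratic form with nonnegative coefficients in the ancestor coordinates, and its diagonal coefficients are positive.

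Thus, on $u\ge0$, the function $G_i(u)=2\sqrt{q_i}\,\|F_i(u)\|$ is homogeneous of degree one and strictly increasing in each ancestor coordinate. It is also comparable to the largest such coordinate.

Part (i) is Corollary 1(i). If $i$ has a root ancestor $j$, then $u_j^\infty>0$, so $S\delta_i^\infty=F_i(u^\infty)\ne0$. Corollary 1(ii) gives (ii).

The set $\mathscr C$ contains all ancestors of its members, so we may assume $\mathscr C=\mathscr F$. Every follower then has an ancestor, and hence a cyclic ancestor.

*Step 1: Order of growth.* If $i$ is cyclic, then $\|F_i(u)\|\ge cu_i$. Since $u_i$ is nonincreasing, (22) gives
$$k_i+C\sqrt{\ln t}\ge c\sqrt t/k_i,\qquad\text{so}\qquad k_i\ge ct^{1/4}. \tag{24}$$
Proceed through the strongly connected components in topological order, assuming $k_j\asymp t^{1/4}$ upstream. In a cyclic component, (24) gives $\|F_i(u)\|=O(t^{-1/4})$, and (22) gives the matching upper bound on $k_i$. For a noncyclic follower, $\|F_i(u)\|\asymp t^{-1/4}$ by the induction hypothesis, and (22) gives both bounds. Hence $k_i\asymp t^{1/4}$ for all $i$.

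*Step 2: Convergence.* Put $U(t)=t^{1/4}u(t)$, which is bounded. Let $\underline\chi$ and $\overline\chi$ be its componentwise lower and upper limits, both positive. Squaring (22) and rescaling time gives
$$U_i(t)^{-2}=\int_0^1G_i\big(U(tr)\big)^2\frac{dr}{2\sqrt r}+o(1). \tag{25}$$
Fatou's lemma and its reverse form yield
$$G_i(\underline\chi)\le1/\overline\chi_i,\qquad1/\underline\chi_i\le G_i(\overline\chi). \tag{26}$$

The first inequality is strict if $i$ is cyclic and $\overline\chi_i>\underline\chi_i$. To see this, choose $t_n\to\infty$ with $U_i(t_n)\to\overline\chi_i$. Monotonicity of $u_i$ gives $U_i(t_nr)\ge r^{1/4}U_i(t_n)$. The limit of the right side exceeds $\underline\chi_i$ for $r$ near $1$. Since $G_i$ is strictly increasing in coordinate $i$, Fatou's lemma in (25) gives strictness.

Suppose that $\theta=\max_i\overline\chi_i/\underline\chi_i>1$. At a maximizing index, (26) gives
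$$\theta\le G_i(\overline\chi)/G_i(\underline\chi)\le\theta.$$
Equality forces every ancestor of $i$ to be maximizing too, so some cyclic index is maximizing. For that index the first inequality is strict, a contradiction. Hence $U\to\chi$, and (25) gives (14). The limit of $t^{1/4}\delta_i$ follows from (23), and it is nonzero by (14).

*Step 3: Uniqueness.* Let $\chi$ and $\chi'$ be positive solutions of (14). Let $a$ and $b$ be the maximum and minimum of $\chi_i/\chi_i'$. For every $i$,
$$\chi_i'/\chi_i=G_i(\chi)/G_i(\chi')\in[b,a].$$
A maximizing index gives $ab\le1$, and a minimizing index gives $ab\ge1$, so both are equalities. By strict monotonicity, ancestors of a maximizing index are minimizing, and ancestors of a minimizing index are maximizing. A cyclic ancestor of a maximizing index is therefore both, so $a=b=1$. ∎

### Proof of Theorem 4

Let $u\ge0$ be nonzero, with support $I$. The vectors $F_i(u)$, $i\in I$, cannot all be zero, because $W_{II}$ is invertible and $Sp_j\ne0$. This is a vector analogue of the $R_0$ property in linear complementarity [12]. By compactness and homogeneity,
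$$\sum_iq_iu_i^3\|F_i(u)\|^2\ge c\|u\|^5\qquad(u\ge0). \tag{27}$$

If $u_i^\infty>0$, then (9) and (11) give $F_i(u^\infty)=S\delta_i^\infty=0$. So (27) forces $u^\infty=0$, and (23) applies. Define
$$\hat u_i=\big(1+2q_i\|S\delta_i\|_{2,t}^2\big)^{-1/2},\qquad V=\sum_i\hat u_i.$$
By (11), $\hat u_i\sim u_i$, so $S\delta_i=F_i(\hat u)+o(V)$. For large $t$, (27) gives
$$\dot V=-\sum_iq_i\hat u_i^3\|S\delta_i\|^2\le-cV^5.$$
Thus $\|u\|=O(t^{-1/4})$. Then (22) gives $k_i=O(t^{1/4})$, so $u_i\asymp t^{-1/4}$ for all $i$. Since $W$ is invertible, (23) gives $\|\delta\|\asymp t^{-1/4}$.

For the last assertion, fix a nonempty $I\subseteq\mathscr F$, and let $E$ be the diagonal indicator matrix of its complement. Suppose that $W_{II}\xi=0$ with $\xi\ne0$. Extend $\xi$ by zero and put $x=W\xi$. Then $Dx=\mathcal A(x+\xi)$, $x=E(x+\xi)$, and $x+\xi\ne0$. Hence
$$\det(\mathcal A-DE)=0.$$
For fixed signs and pinning gains, this determinant is a polynomial in the edge magnitudes. It suffices to show that it is not identically zero.

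Let $J$ be the union of those cycles of the cover that meet $I$. Set to zero the magnitude of every edge ending in $J$, except the edges of those cycles, and leave all other magnitudes unchanged. The matrix $\mathcal A-DE$ becomes block triangular.

Each cycle block has a zero diagonal entry, so its determinant is, up to sign, the nonzero product of its edge weights. The remaining block is a principal submatrix of the original $-H$, which is invertible because $\rho(D^{-1}\bar{\mathcal A})<1$. The polynomial is therefore nonzero, and its zero set is null. A finite union over $I$ completes the proof. ∎

### Proof of Theorem 5

Here $D=\operatorname{diag}(2,2,1)$. For $a_{23}=-1$ and $a_{23}=+1$, respectively,
$$W=\begin{bmatrix}0&\frac12&-\frac14\\0&0&-\frac12\\1&\frac12&-\frac14\end{bmatrix},\qquad W=\begin{bmatrix}1&1&\frac12\\2&1&1\\2&1&\frac12\end{bmatrix}.$$
The principal minors of the second matrix are $1,1,\frac12,-1,-\frac12,-\frac12,\frac12$, so Theorem 4 proves the last assertion. For the first matrix,
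$$F_1=\Big(\frac{u_2}2+\frac{u_3}4\Big)Sp,\qquad F_2=\frac{u_3}2Sp,\qquad F_3=\Big(u_1+\frac{u_2}2+\frac{u_3}4\Big)Sp.$$

*Step 1: All masks vanish.* As in (24), $k_3\ge ct^{1/4}$. Applying (22) twice gives first $k_2=O(t^{1/4})$ and then $k_1\ge ct^{1/4}$. By (9), $\delta_3^\infty=u_2^\infty p/2$.

Subtract the third equation of (7) from the second, and use $\eta_3=u_3(\dot\delta_3-S\delta_3)$. This gives
$$2\delta_2+\eta_2=\eta_3+u_3p+O(e^{-\epsilon t})=u_3\big(p-S\delta_3^\infty+o(1)\big).$$
The vector $\omega=(I_l-u_2^\infty S/2)Sp$ is nonzero, since $S$ has no nonzero real eigenvalue. Also $u_3\ge c/\sqrt t$ for large $t$, so $u_3\notin L^2$. Hence
$$\|2S\delta_2+S\eta_2\|_{2,t}\sim\|\omega\|\,\|u_3\|_{2,t}\to\infty. \tag{28}$$
Recall that $\|S\delta_2\|_{2,t}=k_2/\sqrt{2q_2}+O(1)$ and $\|\eta_2\|_{2,t}^2=(\ln k_2)/q_2$. So (28) forces $k_2\to\infty$, and $\omega=Sp$.

*Step 2: The exponent.* Put $\beta=\|Sp\|$ and
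$$X=\frac{q_2\beta^2}{2}\int_0^tu_3^2,\qquad Y=2q_3\beta^2\int_0^t\Big(u_1+\frac{u_2}2+\frac{u_3}4\Big)^2.$$
By (28) and (22), $X\sim k_2^2$ and $Y\sim k_3^2$. Consequently,
$$Y\dot X\to\frac{q_2\beta^2}2,\qquad X\dot Y\sim\frac{q_3\beta^2}2\Big(1+\frac{2u_1}{u_2}+\frac{u_3}{2u_2}\Big)^2. \tag{29}$$

Fix $\theta\in(q_2/q_3,1)$. Eventually $\dot X/X\le\theta\dot Y/Y$, so $X\le CY^\theta$ and $u_3/u_2\to0$. Moreover, $\dot X\le C/Y\le CX^{-1/\theta}$, which gives $X=O(t^{\theta/(1+\theta)})=o(\sqrt t)$. Since $k_1\ge ct^{1/4}$, also $u_1/u_2\to0$.

Adding the two relations in (29) and integrating now yields $XY\sim(q_2+q_3)\beta^2t/2$. Therefore
$$\frac{t\dot X}{X}=\frac{t\,Y\dot X}{XY}\to\frac{q_2}{q_2+q_3}=2\alpha,$$
and $u_2=t^{-\alpha+o(1)}$. Finally, (23) gives $\delta/u_2\to(p/2,\,0,\,p/2)$, so $\|\delta\|\asymp\|m_2\|$. ∎

## References

[1] Y. Wang, M. Rajabinezhad, Y. Zhang, and S. Zuo, "Cyber-physical defense for heterogeneous multi-agent systems against exponentially unbounded attacks on signed digraphs," arXiv:2501.00990, 2025.

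[2] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, no. 4, 2013.

[3] D. Meng, "Bipartite containment tracking of signed networks," *Automatica*, vol. 79, 2017.

[4] S. Zuo, Y. Song, F. L. Lewis, and A. Davoudi, "Bipartite output containment of general linear heterogeneous multi-agent systems on signed digraphs," *IET Control Theory Appl.*, vol. 12, no. 9, 2018.

[5] Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, "Distributed adaptive stabilization," arXiv:2105.14004, 2021.

[6] M. Nematollahi, K. Khorasani, and N. Meskin, "Resilient output containment under undisclosed leader dynamics and actuator attacks," arXiv:2606.27257, 2026.

[7] Y. Wang, M. Rajabinezhad, D. Panagou, and S. Zuo, "Certified resilient collision-free control framework for heterogeneous multi-agent systems against exponentially unbounded FDI attacks," arXiv:2501.00973, 2025.

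[8] C. Altafini, "A system-theoretic framework for privacy preservation in continuous-time multiagent dynamics," arXiv:1904.11246, 2019.

[9] N. Rezazadeh and S. S. Kia, "Privacy preservation in continuous-time average consensus algorithm via deterministic additive obfuscation signals," arXiv:1904.05286, 2019.

[10] M. Maithripala and Z. Lin, "Privacy-preserving dynamic average consensus by masking reference signals," arXiv:2602.05803, 2026.

[11] R. A. Brualdi, S. V. Parter, and H. Schneider, "The diagonal equivalence of a nonnegative matrix to a stochastic matrix," *J. Math. Anal. Appl.*, vol. 16, pp. 31–50, 1966.

[12] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.
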